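# Extrinsic mean reflection shapes: A short proof by a triangular choice of preshape

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya (2008) computed the *extrinsic mean* of a distribution of reflection shapes in any dimension. He did so by projecting a positive semidefinite matrix of trace one and rank at least $m$ onto the set of such matrices of rank exactly $m$. We prove his theorem by subtracting two expansions of a square. Once a competing matrix is given a triangular factor, its excess squared distance is a sum of nonnegative terms. The minimum and all the minimizers can be read off from this sum, also when eigenvalues are repeated. Only the spectral theorem and the Gram–Schmidt process are used. The argument covers every real symmetric matrix for which the projection exists.

*AMS (2000) subject classification.* Primary 62H35; Secondary 15A18, 15A60.

*Keywords and phrases.* Reflection shape, extrinsic mean and variation, low rank approximation, triangular factorization.

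## 1 Introduction

In morphometrics and medical imaging, an object is often recorded as a $k$-ad, that is, a list of $k$ landmarks in $\mathbb R^m$ with $k>m$. Its *reflection shape* is the information left when location, size and orthogonal transformations are disregarded. Bandulasiri and Patrangenaru (2005) and Dryden et al. (2008) represented this shape by the Gram matrix of the centered and scaled landmarks. The *extrinsic mean*, in the sense of Bhattacharya and Patrangenaru (2003), is then the shape whose Gram matrix is nearest to the expected Gram matrix.

This mean was determined by Bhattacharya (2008, Theorem 6.1 and Corollary 6.1). One keeps the $m$ largest eigenvalues of the expected Gram matrix and adds a common constant to make their sum one. The mean is unique exactly when the $m$th eigenvalue exceeds the next. His proof finds the tangent and normal spaces of the constraint manifold, lists and compares the critical points, and then passes to the compact closure and rules out matrices of lower rank.

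The same matrix problem has since been studied for quantum states. Kyrillidis et al. (2013) reduce it to a problem about vectors by an inequality of Mirsky (1960). Ezzell, Holmes and Coles (2022) make the reduction by majorization, and write their proof for distinct eigenvalues. The shortest earlier proof known to us is that of Johnston and Li (2025, Theorem 2.1), who show that the formula gives a minimizer in every norm invariant under unitary similarity. Their proof starts by quoting an eigenvalue perturbation inequality, which in the Euclidean norm is that of Hoffman and Wielandt (1953). Wang (2026) gives a general theory of such reductions. In each of these arguments, the passage from matrices to eigenvalues is supplied by a separate theorem.

The proof given here has no such passage, and never considers the eigenvalues of a competing matrix. We write the competitor as $z'z$, turn the configuration $z$ so that it is upper triangular, and compare $z'z$ with $zz'$. A single identity, (3.3) below, then gives existence, the minimum value and the complete set of minimizers.

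The triangular choice is itself an old device. Triangular representatives of shapes appear in Goodall and Mardia (1993). Adapting a basis to the leading eigenvectors is the key step in a textbook proof of the best-fit subspace theorem (Blum, Hopcroft and Kannan (2020), Chapter 3). Our contribution is to combine this choice with (3.3), which we have not seen done elsewhere.

Section 2 fixes the notation. Section 3 proves the projection theorem, deduces the mean shape and compares the proof with earlier ones. Section 3.1 shows that the hypothesis of the theorem cannot be weakened. Section 4 is a supplement, which recovers the differential of the projection needed for large sample inference.

## 2 Reflection Shapes and Their Extrinsic Means

Fix integers $1\le m<k$. A prime denotes the transpose, and $\|B\|^2=\operatorname{trace}(B'B)$ for any real matrix $B$. Let $S(k,\mathbb R)$ be the space of symmetric $k\times k$ matrices, and $M_m^k$ its subset of positive semidefinite matrices of rank $m$ and trace one. By the spectral theorem,

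$$M_m^k=\{z'z:\ z\in\mathbb R^{m\times k},\ \operatorname{rank}(z)=m,\ \|z\|=1\}. \tag{2.1}$$

Call a matrix $z$ as in (2.1) a *preshape* if also $z\mathbf 1_k=0$, where $\mathbf 1_k$ is the vector of ones. Its columns are the landmarks, and its reflection shape is the orbit $\sigma(z)=\{Rz:R\in O(m)\}$. These orbits form the space $R\Sigma_m^k$. A Gram matrix determines a list of vectors up to an orthogonal transformation, so the map

$$J:R\Sigma_m^k\to M_m^k,\qquad J(\sigma(z))=z'z$$

is injective.

DEFINITION 2.1. The *projection set* $P(\mu)$ of $\mu\in S(k,\mathbb R)$ is the set of minimizers of $\|\mu-X\|$ over $X\in M_m^k$.

DEFINITION 2.2. Let $Q$ be a probability distribution on $R\Sigma_m^k$, and let $Y$ be a random matrix with distribution $Q\circ J^{-1}$. The *extrinsic mean set* of $Q$ is the set of minimizers of

$$F(p)=\mathrm E\|Y-J(p)\|^2,\qquad p\in R\Sigma_m^k .$$

The minimum value $V$ is the *extrinsic variation* of $Q$.

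## 3 The Projection and the Mean Reflection Shape

For $\mu\in S(k,\mathbb R)$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, put

$$c=\frac1m\Big(1-\sum_{i=1}^m\lambda_i\Big),\qquad d_i=\lambda_i+c\quad(1\le i\le m),\qquad D=\operatorname{diag}(d_1,\dots,d_m). \tag{3.1}$$

The $d_i$ are nonincreasing and sum to one. Our only hypothesis is $d_m>0$. It holds whenever $\mu$ is positive semidefinite with trace one and rank at least $m$, since then $\lambda_m>0$ and $c\ge0$.

THEOREM 3.1. *Let $\mu\in S(k,\mathbb R)$ satisfy $d_m>0$.*

*(a) The set $P(\mu)$ is nonempty, and its elements are exactly the matrices*

$$A=\sum_{i=1}^m d_i\,U_iU_i',\qquad U_1,\dots,U_m\ \text{orthonormal},\quad \mu U_i=\lambda_iU_i. \tag{3.2}$$

*(b) It has a single element if and only if $\lambda_m>\lambda_{m+1}$.*

PROOF. (a) Orthogonal conjugation preserves the norm and $M_m^k$, so we may take $\mu=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For any $m\times k$ matrix $z$ with $\|z\|=1$,

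$$\begin{aligned}
\|\mu-z'z\|^2&=\|\mu\|^2-2\sum_{i,j}\lambda_j\,z_{ij}^2+\|z'z\|^2,\\
\|D-zz'\|^2&=\|D\|^2-2\sum_{i,j}(\lambda_i+c)\,z_{ij}^2+\|zz'\|^2 .
\end{aligned}$$

The last terms agree, both being $\operatorname{trace}(z'zz'z)$. Subtracting, and writing $\kappa=\|\mu\|^2-\|D\|^2+2c$, we get

$$\|\mu-z'z\|^2=\kappa+\|D-zz'\|^2+2\sum_{i,j}(\lambda_i-\lambda_j)\,z_{ij}^2. \tag{3.3}$$

Now let $X=z'z\in M_m^k$, with $z$ as in (2.1). Replacing $z$ by $Rz$ with $R\in O(m)$ does not change $X$, so we may assume that

$$z_{ij}=0\quad\text{for } i>j .$$

(For the rows of $R$, apply Gram–Schmidt to the first $m$ columns of $z$. Whenever a residual is zero, take any unit vector orthogonal to those already chosen.)

Since $\lambda_i\ge\lambda_j$ for $i\le j$, every summand in (3.3) is now nonnegative. Hence $\|\mu-X\|^2\ge\kappa$, and equality forces

$$zz'=D,\qquad z_{ij}=0\ \text{ whenever }\lambda_j\ne\lambda_i. \tag{3.4}$$

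Condition (3.4) says precisely that the rows of $z$ are $\sqrt{d_i}\,U_i'$, with the $U_i$ as in (3.2). So $X$ then has the form (3.2).

Conversely, for any $U_i$ as in (3.2), the matrix $z$ with rows $\sqrt{d_i}\,U_i'$ has rank $m$ and norm one, and satisfies (3.4). The identity (3.3) does not require $z$ to be triangular, so $A=z'z\in M_m^k$ attains $\kappa$.

(b) If $\lambda_m>\lambda_{m+1}$, the eigenvectors with eigenvalues at least $\lambda_m$ span a space of dimension $m$. Every choice of $U_1,\dots,U_m$ is an orthonormal basis of this space. If $\Pi$ is the orthogonal projection onto it, then

$$A=(\mu+cI)\Pi, \tag{3.5}$$

which does not depend on the choice. If $\lambda_m=\lambda_{m+1}$, we can replace $U_m$ by a unit eigenvector for $\lambda_m$ orthogonal to all of $U_1,\dots,U_m$. This changes $A$, because $d_m>0$. □

COROLLARY 3.1. *Let $Q$ be any probability distribution on $R\Sigma_m^k$, and define $\lambda_i$, $c$ and $d_i$ from $\mu=\mathrm EY$. Then $d_m>0$, and the extrinsic mean set of $Q$ consists of the shapes*

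$$\sigma(z),\qquad z=(\sqrt{d_1}\,U_1,\dots,\sqrt{d_m}\,U_m)', \tag{3.6}$$

*with the $U_i$ as in (3.2). The mean is unique if and only if $\lambda_m>\lambda_{m+1}$. In all cases,*

$$V=\mathrm E\|Y\|^2+mc^2-\sum_{i=1}^m\lambda_i^2. \tag{3.7}$$

PROOF. The matrix $\mu$ is positive semidefinite, has trace one and satisfies $\mu\mathbf 1_k=0$. If $\mu v=0$, then $\mathrm E(v'Yv)=0$, so $Yv=0$ almost surely. Applying this to a basis of $\ker\mu$ gives $\ker\mu\subseteq\ker Y$ almost surely. Thus $\operatorname{rank}(\mu)\ge m$ and $d_m\ge\lambda_m>0$.

The $U_i$ belong to positive eigenvalues, so they are orthogonal to $\mathbf 1_k$. Each $z$ in (3.6) is therefore a preshape, and $P(\mu)\subseteq J(R\Sigma_m^k)$ by Theorem 3.1(a). Since

$$F(p)=\mathrm E\|Y\|^2-\|\mu\|^2+\|\mu-J(p)\|^2,$$

the mean set is $J^{-1}(P(\mu))$. Theorem 3.1 and the injectivity of $J$ give (3.6) and the criterion for uniqueness. Finally, $\|\mu-A\|^2=mc^2+\sum_{j>m}\lambda_j^2$ for $A$ in (3.2), which gives (3.7). □

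REMARK 3.1. In the Euclidean norm, the argument of Johnston and Li (2025) rests on the Hoffman–Wielandt inequality

$$\|\mu-X\|^2\ge\sum_{j=1}^k\big(\lambda_j(\mu)-\lambda_j(X)\big)^2 .$$

A complete proof of Theorem 3.1(a) along those lines has three parts. The first is the inequality itself, usually proved through doubly stochastic matrices or majorization. The second is the minimization of its right side. The third, needed to find every minimizer, is the case of equality, namely that $\mu$ and $X$ have a common ordered eigenbasis (Theobald (1975)). The identity (3.3) with triangular $z$ replaces all three.

REMARK 3.2. On matrices $X$ of trace one, $\|\mu-X\|^2$ and $\|\mu+cI-X\|^2$ differ by a constant. In the setting of Corollary 3.1, one could therefore quote the theorem of Eckart and Young (1936), with its equality cases, for $\mu+cI$. That would leave the rank constraint to the quoted theorem. Our computation handles this constraint directly. In fact, with $c$ replaced by $0$ and no condition on $\|z\|$, it proves the Eckart–Young theorem for positive semidefinite $\mu$ and $X$.

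*3.1. The positivity condition.* Theorem 6.1 of Bhattacharya (2008) is printed for positive semidefinite $\mu$ of rank at least $m$. Its proof also uses $\operatorname{trace}(\mu)=1$, which always holds in the application to shapes. Some such assumption is needed: for $\mu=\operatorname{diag}(3,1,0)$ and $m=2$ we have $d_2=-1/2$, and (3.2) is not positive semidefinite. The same subtraction as before shows that $d_m>0$ is the exact condition.

PROPOSITION 3.1. *If $\mu\in S(k,\mathbb R)$ has $d_m\le0$, then $P(\mu)$ is empty.*

PROOF. Take $\mu$ diagonal as before. By continuity, there is a real $t$ for which the numbers $e_i=\max(\lambda_i+t,0)$, $1\le i\le m$, sum to one. If $e_m$ were positive, we would have $t=c$ and $d_m=e_m>0$. So $\Delta=\operatorname{diag}(e_1,\dots,e_m)$ is singular. With $\Delta$ in place of $D$, the subtraction leading to (3.3) gives, for $\|z\|=1$,

$$\|\mu-z'z\|^2=\kappa_t+\|\Delta-zz'\|^2+2\sum_{i,j}(e_i-t-\lambda_j)\,z_{ij}^2,$$

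where $\kappa_t=\|\mu\|^2-\|\Delta\|^2+2t$.

For $i\le j$ we have $e_i-t\ge\lambda_i\ge\lambda_j$. Also $zz'\ne\Delta$ when $z$ has rank $m$. Taking $z$ triangular, we find $\|\mu-X\|^2>\kappa_t$ for every $X\in M_m^k$. On the other hand, the matrix with $z_{ii}=\sqrt{e_i}$ and all other entries zero gives the value $\kappa_t$, and it is a limit of matrices of rank $m$ and norm one. Hence the infimum over $M_m^k$ is $\kappa_t$, and it is not attained. □

## 4 The Differential of the Projection

The delta method for the sample mean shape requires the differential of $P$, which was found in Theorem 6.2 of Bhattacharya (2008). We derive it from (3.5) by the standard calculus of spectral projections (Kato (1966), Chapter II), and claim no novelty for this step.

Let $\Omega$ be the set of $\mu\in S(k,\mathbb R)$ with $d_m>0$ and $\lambda_m>\lambda_{m+1}$. It is open, because the ordered eigenvalues are continuous. By Theorem 3.1, we may regard $P$ as a map from $\Omega$ to $M_m^k$.

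PROPOSITION 4.1. *The map $P$ is smooth on $\Omega$. For $\mu\in\Omega$ and $v\in S(k,\mathbb R)$, the entries of the symmetric matrix $d_\mu P(v)$ in an ordered orthonormal eigenbasis of $\mu$ are*

$$\big(d_\mu P(v)\big)_{ab}=\begin{cases}
v_{ab}-\dfrac{\delta_{ab}}m\displaystyle\sum_{i=1}^m v_{ii}&\text{if } a,b\le m,\\[2mm]
\dfrac{\lambda_a+c}{\lambda_a-\lambda_b}\,v_{ab}&\text{if } a\le m<b,\\[2mm]
0&\text{if } a,b>m,
\end{cases} \tag{4.1}$$

*where $v_{ab}$ are the entries of $v$ in the same basis.*

PROOF. Let $\Gamma$ be a positively oriented circle in the complex plane with $\lambda_1,\dots,\lambda_m$ inside it and the other eigenvalues outside. Diagonalization and Cauchy's formula give

$$\Pi=\frac1{2\pi\sqrt{-1}}\oint_\Gamma(\zeta I-\mu)^{-1}\,d\zeta .$$

The same circle serves for all nearby matrices, so $\Pi$ is a smooth function of $\mu$. Hence so are $c=(1-\operatorname{trace}(\mu\Pi))/m$ and $P=(\mu+cI)\Pi$.

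Let a dot denote the derivative in the direction $v$. Differentiating $\Pi^2=\Pi$ shows that $\dot\Pi_{ab}=0$ when $a,b\le m$ or $a,b>m$. Differentiating $\mu\Pi=\Pi\mu$ gives $(\lambda_a-\lambda_b)\dot\Pi_{ab}=v_{ab}$ for $a\le m<b$. Substitute these values in

$$\dot P=(v+\dot cI)\Pi+(\mu+cI)\dot\Pi .$$

The condition $\operatorname{trace}(\dot P)=0$ gives $\dot c=-\frac1m\sum_{i\le m}v_{ii}$, and (4.1) follows. □

## References

BANDULASIRI, A. and PATRANGENARU, V. (2005). Algorithms for nonparametric inference on shape manifolds. *Proc. of JSM 2005, Minneapolis, MN*, 1617-1622.

BHATTACHARYA, A. (2008). Statistical analysis on manifolds: A nonparametric approach for inference on shape spaces. *Sankhyā*, **70-A**, 223-266.

BHATTACHARYA, R. N. and PATRANGENARU, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds-I. *Ann. Statist.*, **31**, 1-29.

BLUM, A., HOPCROFT, J. and KANNAN, R. (2020). *Foundations of Data Science.* Cambridge Univ. Press, Cambridge.

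DRYDEN, I. L., KUME, A., LE, H. and WOOD, A. T. A. (2008). A multi-dimensional scaling approach to shape analysis. *Biometrika*, **95**, 779-798.

ECKART, C. and YOUNG, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika*, **1**, 211-218.

EZZELL, N., HOLMES, Z. and COLES, P. J. (2022). The quantum low-rank approximation problem. arXiv:2203.00811.

GOODALL, C. R. and MARDIA, K. V. (1993). Multivariate aspects of shape theory. *Ann. Statist.*, **21**, 848-866.

HOFFMAN, A. J. and WIELANDT, H. W. (1953). The variation of the spectrum of a normal matrix. *Duke Math. J.*, **20**, 37-39.

JOHNSTON, N. and LI, C.-K. (2025). Approximating quantum states by states of low rank. arXiv:2510.08463.

KATO, T. (1966). *Perturbation Theory for Linear Operators.* Springer, Berlin.

KYRILLIDIS, A., BECKER, S., CEVHER, V. and KOCH, C. (2013). Sparse projections onto the simplex. *Proc. 30th International Conference on Machine Learning.* arXiv:1206.1529.

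MIRSKY, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, **11**, 50-59.

THEOBALD, C. M. (1975). An inequality for the trace of the product of two symmetric matrices. *Math. Proc. Cambridge Philos. Soc.*, **77**, 265-267.

WANG, R. T. (2026). Matrix nearness problems via Lie algebra. arXiv:2611.28046.
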